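# What Is an Overlap Point Worth? Weak-to-Strong Generalization at the Teacher's Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap points carry an easy and a hard pattern at once, and they let a strong student learn something its weak teacher cannot see. We ask how many correctly labeled hard examples $n$ such points replace when the student runs logistic regression on the teacher's labels. We determine the answer, including its constant. It is proportional to $n\lambda$ for a ridge penalty $\lambda\to0$, and to $n/t$ after gradient descent for time $t$. Under the common default $\lambda\asymp1/n$, unlimited overlap data is therefore worth a bounded number of labeled examples, even at overlap density one. The mean accuracy of the maximum-margin student on hard-only points tends to chance. A small change to the data repairs the default student: in dimension $d=o(n^{2/3})$, discarding the teacher's least confident points gives optimal hard-only accuracy exactly when their number is much larger than $n^{2/3}(d\log(2+d))^{1/3}$.

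## 1 Introduction

A model trained on another model's predictions can outperform its supervisor (Burns et al., 2023). Shin, Cooper and Sala (2025) locate this effect in the data. The teacher reads only *easy* patterns, while the student can also read *hard* ones. On *overlap* points both are present, so the teacher's labels teach the hard pattern. The student can then classify points that contain nothing else. Shin et al. argue informally that the number of overlap points is the relevant sample size, and they test the idea with logistic regression on a Gaussian mixture.

This leaves the exchange rate open. **How many correctly labeled hard examples does a pseudolabeled dataset replace?** The question is delicate because the student sees the easy features too, so it can copy the teacher. On hard-only points, however, the easy features vanish, and only the *direction* of the student's hard weights matters. That direction could be right even when the weights are tiny.

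We find its limit law. It is governed by an effective sample size $N$, which can be far smaller than the number of overlap points.

- **Ridge regularization.** We obtain $N=c_*n\lambda$, where $c_*=\pi^2/(12\log2-6)\approx4.26$.
- **Gradient descent.** We obtain $N=c_*n/(3t)$. The student first learns the hard pattern and then forgets it at time $t\asymp n/d$, along an explicit curve.
- **Data selection.** Removing the points within distance $\tau$ of the teacher's boundary gives $N\asymp n\lambda+n\tau^3/\log(2+\tau^3/\lambda)$.

These laws hold for general sub-Gaussian data and allow growing dimension. For the mixture of Shin et al., they give the asymptotic distribution of the hard-only accuracy.

## 2 Related Work

**Weak-to-Strong Generalization.** Lang et al. (2024) prove guarantees for students that cannot cheaply fit the teacher's mistakes, and Shin et al. (2025) adapt these to overlaps. Our student can fit every mistake. The closest work is Oh, Song and Yun (2025), who study a convolutional student on easy, hard and overlap data. They analyze interpolation when data is scarce and early stopping when it is abundant. They also observe that further training on abundant data hurts, and leave a proof open. We give an exact account of this late phase for linear students. Zeinalpour and Najafi (2026) show in ridgeless regression that too many pseudolabels let a student inherit the teacher's noise. All our students converge to the teacher, and we determine which of them retain the hard pattern anyway.

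**Logistic Regression near a Boundary.** On a fixed separable dataset, gradient descent converges in direction to the maximum-margin classifier (Soudry et al., 2018; Ji and Telgarsky, 2018). Kuchelmeister and van de Geer (2023) bound the error of the fitted direction for Gaussian covariates with little label noise. Kühn et al. (2026) derive one-third power laws for online softmax training from a shrinking layer around the teacher's boundary. The layer picture and the cube root are thus not ours, and a related bias–variance calculation appears in Horowitz (1992). Our contribution is the finite-sample law of the student's *departure* from the teacher, and what it says about overlap.

**Selecting Pseudolabels.** Training on a confident or otherwise selected subset is standard (Sohn et al., 2020; Lang et al., 2022). When data is abundant and the goal is to match the teacher, points near the boundary are the ones to keep (Sorscher et al., 2022). Learning the hard pattern calls for the opposite choice, and we determine how many must go.

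## 3 A Boundary Mechanism for Weak-to-Strong Generalization

### 3.1 The Boundary Mechanism

**Setup.** We observe i.i.d. points $x_1,\dots,x_n\in\mathbb R^{d+1}$, with $d\ge1$. The teacher is a deterministic unit vector $\theta$ and supplies the labels $\hat y=\operatorname{sign}\langle\theta,x\rangle$. Put
$$r=|\langle\theta,x\rangle|,\qquad z=\hat y\,(x-\langle\theta,x\rangle\theta)\in\theta^\perp\cong\mathbb R^d.$$
Thus $r$ is the teacher's confidence and $z$ holds what the teacher ignores. We write a student as $\beta=\omega\theta+v=(\omega,v)$, with $v\perp\theta$. Its training loss at confidence threshold $\tau\ge0$ is
$$L(\omega,v)=\frac1n\sum_{i:\,r_i>\tau}\ell(\omega r_i+\langle v,z_i\rangle),\qquad \ell(s)=\log(1+e^{-s}).$$
The *ridge student* $\hat\beta=(\hat\omega,\hat v)$ minimizes $L(\beta)+\frac\lambda2|\beta|^2$. Libraries such as scikit-learn penalize the summed loss, so a fixed setting there means $\lambda\asymp1/n$.

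**Assumptions and Notation.** Limits are taken as $n\to\infty$, and $d,\lambda,\tau$ may depend on $n$.

> **Main assumptions.** There are a constant $K$, a vector $b$ with $|b|\le K$, and a matrix $\Sigma\succeq I/K$ such that:
>
> **(B1)** $r$ has finite variance and a bounded density $p$ that does not depend on $n$. The density is continuous at $0$, and $p_0=p(0)>0$.
>
> **(B2)** $\mathbb E[\exp(\langle e,z\rangle^2/K^2)\mid r]\le2$ for every unit vector $e$.
>
> **(B3)** $|\mathbb E[z\mid r]-rb|\le Kr^2$ and $\|\mathbb E[zz^\top\mid r]-\Sigma\|\le Kr$.

**The Overlap Mixture.** Our main example is the model of Shin et al., scaled to unit noise. Let $x=[x_{\rm easy},x_{\rm hard}]$, with blocks of dimensions $d_{\rm easy}$ and $d_{\rm hard}$. Let $\mu_{\rm easy}$ and $\mu_{\rm hard}$ be supported on the respective blocks. A point is easy-only, overlap or hard-only with probabilities $\pi_E,\pi_O,\pi_H$. Its true label $y$ is a uniform sign. Given its type, $yx$ is independent of $y$ and Gaussian, with identity covariance and mean $\mu_{\rm easy}$, $\mu_{\rm easy}+\mu_{\rm hard}$ or $\mu_{\rm hard}$, respectively.

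The teacher lies in the easy block and need not be optimal there. Set
$$a=\langle\theta,\mu_{\rm easy}\rangle,\qquad \nu=\mu_{\rm easy}-a\theta,\qquad A=|\nu|^2,\qquad B=|\mu_{\rm hard}|^2.$$
We keep $a,A,B$ and the proportions fixed, with $a,B,\pi_O>0$, and assume $d_{\rm easy}=O(d_{\rm hard})$. Appendix A.4 verifies (B1)–(B3).

Following Section 3.1 of Shin et al., a hard-only test point has $x_{\rm easy}=0$. The accuracy on such points is
$$\operatorname{Acc}(\beta)=\Phi\big(\langle\beta_{\rm hard},\mu_{\rm hard}\rangle/|\beta_{\rm hard}|\big),$$
taken to be $1/2$ if $\beta_{\rm hard}=0$. Its maximum, the *ceiling*, is $\Phi(\sqrt B)$. If hard-only training points also have $x_{\rm easy}=0$, the rule $r_i>\tau$ removes them, which gives the case $\pi_H=0$.

**Why the Count Is Misleading.** The data is informative, since the average of $\hat y_ix_{i,\rm hard}$ aligns with $\mu_{\rm hard}$ once $n\gg d$. Heuristically, though, the logistic loss responds only to points in a band of width $h\asymp\lambda^{1/3}$ around the teacher's boundary. The band holds about $nh$ points, and their labels beat a coin flip by about $h$. Together they are worth about $nh\cdot h^2\asymp n\lambda$ clean examples.

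### 3.2 Data Selection by Boundary Trimming

This suggests moving the band to where the teacher's labels mean more.

> **Algorithm 1: Boundary trimming**
> 1. Choose $\tau$ with $(d\log(2+d)/n)^{1/3}\ll\tau\ll1$.
> 2. Discard every point with $r_i\le\tau$.
> 3. Fit the ridge student to the remaining pseudolabels.

The algorithm is ordinary confidence thresholding and does not need to identify overlap points. Corollary 4.4 shows that the lower limit on $\tau$ is sharp.

## 4 Theoretical Analysis

### 4.1 The Effective Sample Size

Let $\psi(s)=-\ell'(s)=1/(1+e^s)$, and put
$$I_1(u)=\int_u^\infty s\psi(s)\,ds,\qquad I_2(u)=\int_u^\infty\psi(s)^2\,ds.$$
For $\lambda>0$, let $w$ be the unique positive solution of $\lambda w^3=p_0I_1(\tau w)$. Define
$$N=n\lambda\,\frac{I_1(\tau w)}{I_2(\tau w)}.$$
Since $I_1(0)=\pi^2/12$ and $I_2(0)=\log2-\frac12$, we have $N=c_*n\lambda$ when $\tau=0$.

**Theorem 4.1.** *Assume (B1)–(B3). Let $\lambda\to0$, $\tau\to0$ and $dw/n\to0$. Then $\hat\omega/w\to1$ in probability, and*
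$$\hat v=\sigma\Big[\Sigma^{-1}\big(\sqrt N\,b+W\big)+o_P\big(\sqrt{N+d}\big)\Big].$$
*Here $\sigma\asymp\sqrt{w/n}$ is deterministic, and $W$ is centered with covariance $\Sigma+o(1)$. For deterministic nonzero vectors $e$, the variable $\langle e,W\rangle/\sqrt{e^\top\Sigma e}$ converges in law to $\mathcal N(0,1)$. Moreover,*
$$N\asymp n\lambda+\frac{n\tau^3}{\log(2+\tau^3/\lambda)}.$$

The student's departure from the teacher consists of a signal of size $\sqrt N$ and noise of size $\sqrt d$. The proof shows that $N=o(n/w)$. Hence the condition $dw/n\to0$ is automatic when $N\gtrsim d$, and the theorem covers the whole transition.

**Theorem 4.2.** *Assume (B1)–(B3) and $\tau=0$. There is $\eta_0>0$ with the following property. Run $T$ steps of gradient descent on $L$ from zero, with a fixed step size $0<\eta\le\eta_0$. If $t=\eta T\to\infty$ and $dt^{1/3}/n\to0$, then the last iterate satisfies the conclusions of Theorem 4.1 with $\lambda=1/(3t)$. In particular, $N=c_*n/(3t)$.*

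Doubling the training time thus has the same effect as halving the dataset. The proofs are in Appendices A.1–A.3.

### 4.2 Accuracy on Hard-Only Points

In the mixture, the proportions of the three types *on the teacher's boundary* are
$$(\rho_E,\rho_O,\rho_H)\propto(\pi_E,\ \pi_O,\ e^{a^2/2}\pi_H).$$
Write $\rho=\rho_E+\rho_O$ and $\rho'=\rho_H+\rho_O$, and set
$$D=(1+\rho A)(1+\rho'B)-\rho_O^2AB,\qquad \gamma=\frac{a\rho_O}{D},\qquad \kappa=\frac{1+\rho A}{D},\qquad k=\gamma^2N.$$
Let $Z\sim\mathcal N(\sqrt{kB},\kappa)$ and $X\sim\chi^2_{d_{\rm hard}-1}$ be independent. Define
$$\operatorname{Acc}_k=\Phi\big(\sqrt B\,Z/\sqrt{Z^2+X}\big).$$

**Theorem 4.3.** *In the overlap mixture, let $\beta$ be the student of Theorem 4.1 or 4.2.*

*(a) For every continuous $f$ on $[0,1]$, we have $\mathbb Ef(\operatorname{Acc}(\beta))-\mathbb Ef(\operatorname{Acc}_k)\to0$. In particular, $\operatorname{Acc}(\beta)$ tends to the ceiling in probability if and only if $N/d\to\infty$.*

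*(b) If $d_{\rm hard}\to\infty$, then*
$$\operatorname{Acc}(\beta)=\Phi\Big(B\sqrt{\frac{k}{kB+d_{\rm hard}}}\Big)+o_P(1).$$

*(c) Let $d$ be fixed and put $\bar\nu=\rho\nu+\rho'\mu_{\rm hard}$. The probability that $\beta$ is more accurate than the teacher on the mixture itself is*
$$\Phi\Big(\sqrt N\,\frac{\bar\nu^\top\Sigma^{-1}b}{\sqrt{\bar\nu^\top\Sigma^{-1}\bar\nu}}\Big)+o(1).$$

For comparison, average $yx_{\rm hard}$ over $k$ correctly labeled hard-only examples. The accuracy of this classifier has the law of $\operatorname{Acc}_k$ with $\kappa$ replaced by $1$, and it obeys (b) unchanged. In this sense, **the pseudolabeled dataset is worth $k=\gamma^2N$ labeled hard examples.** Part (c) shows that $N$ also governs whether the student beats the teacher in distribution, where no feature is set to zero.

### 4.3 Guarantees for Trimming and for Weak Regularization

**Corollary 4.4.** *In the overlap mixture, let $\lambda\asymp1/n$, $d=o(n^{2/3})$ and $\tau\to0$. The ridge student's accuracy tends to the ceiling in probability if and only if*
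$$\frac{\mathbb E\,\#\{\text{discarded points}\}}{n^{2/3}(d\log(2+d))^{1/3}}\to\infty.$$

Such trimming changes the overlap density and the teacher's error rates by $o(1)$. Those quantities alone therefore cannot determine whether the hard pattern is learned.

When $\tau=0$ and $\lambda\lesssim(d/n)^3$, the band contains too few points for Theorem 4.1. A different argument handles this range. We let $\lambda=0$ denote the maximum-margin student, the shortest $\beta$ with all $\hat y_i\langle\beta,x_i\rangle\ge1$, and set $k=0$ in that case.

**Theorem 4.5.** *In the overlap mixture with $d_{\rm hard}\ge2$ and $\tau=0$, for all $n\ge2$ and $\lambda\ge0$,*
$$\Big|\mathbb E\operatorname{Acc}(\hat\beta)-\frac12\Big|\le C(\log n)^{9/2}\Big(\sqrt{n\lambda}+\frac{d^{3/2}}n\Big).$$
*Consequently, if $d\le n^{2/3}/\log^4n$, then $\mathbb E\operatorname{Acc}(\hat\beta)=\mathbb E\operatorname{Acc}_k+o(1)$ for every nonnegative sequence $\lambda\to0$.*

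In fixed dimension, the maximum-margin student's mean advantage over chance is at most $1/n$, up to logarithms. The proofs are in Appendices A.4 and A.5.

## 5 Worked Examples

The following numbers evaluate our formulas. They are not simulations.

**Pure Overlap.** Take $\pi_O=1$, $a=1$, $A=0$, $B=4$ and $d_{\rm hard}=100$. Then $\gamma=\kappa=1/5$, and the ceiling is about $98\%$.

| Student | Limit of $k$ | Limiting mean hard-only accuracy |
|---|---|---|
| Maximum margin | $0$ | $50\%$ |
| $\lambda=1/n$ | $0.17$ | about $57\%$ |
| $\lambda=100/n$ | $17$ | about $90\%$ |
| $\lambda=n^{-1/2}$ | $\infty$ | ceiling |
| $\lambda=1/n$, $\tau=n^{-1/4}$ | $\infty$ | ceiling |

At $\lambda=1/n$, unlimited pure overlap data is worth less than one labeled example.

**Ranking Sources.** Take $a=3$, $A=0$, $B=1$ and $\tau=0$. A source with $90\%$ overlap and $10\%$ hard-only points has $\gamma\approx0.136$. A source with $10\%$ overlap and $90\%$ easy-only points has $\gamma\approx0.273$. At equal $n$ and $\lambda$, the source with lower overlap density is worth four times as much.

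## 6 Conclusion

For a logistic student, the value of overlap data is decided at the teacher's boundary. It equals $\gamma^2N$ labeled examples, where $\gamma$ describes the data there and $N$ describes the training rule.

Our analysis concerns linear students, binary pseudolabels, and penalties and thresholds that tend to zero. It does not settle the convolutional model of Oh et al., and it does not cover finite training times $t\gtrsim(n/d)^3$. The large accuracy differences require test points whose easy features vanish. On the training mixture, all our students approach the teacher's accuracy, and Theorem 4.3(c) describes the sign of the remaining gap.

## Appendix A: Theory Details

Constants $c,C$ depend only on quantities held fixed. "W.h.p." means with probability tending to one. We use three standard facts. For (F1) and (F3) see Vershynin (2018), and for (F2) see Boucheron et al. (2005, Section 5).

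- **(F1)** For $n'$ i.i.d. points and a class of VC dimension $V$, we have $\mathbb E\sup|\hat P-P|\le C\sqrt{V/n'}$. Intersections of boundedly many halfspaces have $V=O(d)$.
- **(F2)** With probability at least $1-\delta$, every set in the class satisfies $P\le2\hat P+C(V\log(2n')+\log(1/\delta))/n'$.
- **(F3)** If the $Y_i$ are independent, centered and uniformly subexponential, then $|\sum c_iY_i|\le C(\|c\|_2\sqrt s+\|c\|_\infty s)$ with probability at least $1-2e^{-s}$. The unit sphere has a net of size $9^d$ on which every quadratic form attains, in absolute value, at least half its operator norm.

### A.1 Boundary Estimates

Assume the hypotheses of Theorem 4.1. The equation for $w$ forces $w\to\infty$. Set
$$u=\tau w,\quad h=\frac{1+u}{w},\quad m=\frac{np_0}w,\quad M=m\psi(u),\quad J=\frac{I_1(u)}{\psi(u)},\quad \sigma^2=\frac{I_2(u)}{m\psi(u)^2}.$$
Then $h\to0$ and $d/m\to0$. Since $e^{-s}/2\le\psi(s)\le e^{-s}$ for $s\ge0$, we have $J\asymp1+u$ and $\sigma^2\asymp1/m$. The equation for $w$ gives $n\lambda/M=J/w^2$ and $\sigma\sqrt N=J/w\asymp h$. Hence
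$$N\asymp mh^2,\qquad \varepsilon:=\sigma\sqrt{N+d}\asymp h+\sqrt{d/m}\to0.$$

Sums below run over the retained points. Put $s_i=wr_i-u>0$ and $q_i=r_i/h$, so that $q_i\le1+s_i$. The rescaled loss and its negative $v$-gradient at zero are
$$F(\delta,v)=\frac nML\Big(w+\frac\delta h,v\Big)=\frac1M\sum\ell(wr_i+\delta q_i+\langle v,z_i\rangle),\qquad G=\frac1M\sum\psi(wr_i)z_i.$$

**Lemma A.1.** *If $|f_n(s)|\le Ce^{-s/C}$, then $m^{-1}\sum f_n(s_i)$ has mean $\int_0^\infty f_n+o(1)$ and variance $O(1/m)$. Also, $\mathbb E|m^{-1}\sum f_n(s_i)z_i|=O(\varepsilon)$, uniformly over such $f_n$.*

*Proof.* The mean is $\int_0^\infty f_n(s)\,p(\tau+s/w)/p_0\,ds$, so dominated convergence applies. The variance is at most $m^{-2}\mathbb E\sum f_n(s_i)^2=O(1/m)$. By (B3) and $r_i\le h(1+s_i)$, the vector sum has mean $O(h)$. By (B2), its covariance has trace $O(d/m)$. ∎

**Lemma A.2.** *We have $\mathbb EG=\sigma\sqrt N\,b+o(h)$, and $W=(G-\mathbb EG)/\sigma$ has the properties stated in Theorem 4.1.*

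*Proof.* Lemma A.1 shows that
$$\frac1M\sum\psi(wr_i)q_i-\frac J{1+u}\to0\quad\text{in }L^2.\tag{1}$$
Together with (B3), this gives $\mathbb EG=(J/w)b+o(h)$. Similarly,
$$\operatorname{Cov}G=\frac1{M^2}\mathbb E\sum\psi(wr_i)^2z_iz_i^\top-\frac{\mathbb EG\,\mathbb EG^\top}n=\sigma^2(\Sigma+o(1)).$$
For unit $e$, the fourth moments of the independent summands of $\langle e,W\rangle$ add up to $O(\sigma^{-4}m^{-3})=O(1/m)$. Lyapunov's central limit theorem applies. ∎

The next lemma uses the small-ball method (Mendelson, 2015).

**Lemma A.3.** *There are $c_0,r_0\in(0,1)$ and $C_0$ such that, for every unit $e$,*
$$\mathbb P(\langle e,z\rangle\le-c_0\mid r)\ge c_0\qquad(r\le r_0).\tag{2}$$
*W.h.p., for all unit $e,e'$, at least $cm$ points satisfy*
$$s_i\in[1,2],\qquad\langle e,z_i\rangle\le-c_0,\qquad|\langle e',z_i\rangle|\le C_0.\tag{3}$$
*On this event, for each fixed $R$, we have $\nabla^2F\succeq c_RI$ on $\{|\delta|\le R,\ |v|\le R\}$, with $c_R>0$.*

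*Proof.* Condition on a small $r$ and let $Y=\langle e,z\rangle$. Then $\mathbb EY^2\ge1/(2K)$ and $\mathbb EY^4\le C$, so Hölder's inequality gives $\mathbb E|Y|\ge c$. Since $|\mathbb EY|\le Cr$, the negative part of $Y$ has mean at least $c/4$. The Paley–Zygmund inequality gives (2).

There are $(1+o_P(1))m$ points with $s_i\in[1,2]$, and each has $r_i\le3h$. For large $C_0$, each of them satisfies (3) with conditional probability at least $c_0/2$. Since $d/m\to0$, (F1) makes the count uniform in $e,e'$.

Now take a unit vector $(e_0,e_1)\in\mathbb R\times\mathbb R^d$, changing its sign so that $e_0\le0$. Apply (3) with $e$ along $e_1$ and $e'$ along $v$. The resulting points have $q_i\in[1,2]$, so $e_0q_i+\langle e_1,z_i\rangle\le-c_0$. Their margins lie within a constant of $u$. Since $\ell''(u+s)\ge e^{-|s|}\psi(u)/2$, each contributes at least a constant times $1/m$ to the Hessian form. ∎

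**Lemma A.4.** *Let $(\delta_n,v_n)$ be random. Suppose that $\delta_n=o_P(1)$, that $|v_n|\le R$ w.h.p. for a fixed $R$, and that $\nabla_vF(\delta_n,v_n)=o_P(\varepsilon)$. Then $v_n=\Sigma^{-1}G+o_P(\varepsilon)$.*

*Proof.* Put $v_*=\Sigma^{-1}G=O_P(\varepsilon)$. Choose deterministic $\xi_n\to0$ with $|\delta_n|\le\xi_n$ w.h.p. By the strong convexity in Lemma A.3, it suffices to prove
$$\sup_{|\delta|\le\xi_n}|\nabla_vF(\delta,v_*)|=o_P(\varepsilon).$$

Let $\alpha_i=e^{-s_i/2}/m$ and $\Delta_i=\langle v_*,z_i\rangle$. For $j=0,1,2$ and all real $s$, we have $|\psi^{(j)}(s)|\le e^{-s}$. So for $|\delta|\le1/4$ and all $\Delta$,
$$(1+q_i)\,|\psi^{(j)}(wr_i+\delta q_i+\Delta)|/M\le C\alpha_ie^{|\Delta|}.\tag{4}$$
Taylor's theorem gives $-\nabla_vF(\delta,v_*)=G(\delta)-H(\delta)v_*+\mathcal R(\delta)$, where
$$G(\delta)=\frac1M\sum\psi(wr_i+\delta q_i)z_i,\qquad H(\delta)=\frac1M\sum\ell''(wr_i+\delta q_i)z_iz_i^\top,$$
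and $\mathcal R(\delta)=\sum c_iz_i$ with $|c_i|\le C\alpha_i\Delta_i^2e^{|\Delta_i|}$.

*The first term.* Lemma A.1 and (4) give $\mathbb E|G'(\delta)|\le C\varepsilon$. Integrating over $[-\xi_n,\xi_n]$ shows that $\sup|G(\delta)-G|=O_P(\xi_n\varepsilon)$.

*The second term.* We have $\max\alpha_i\le1/m$, $\sum\alpha_i^2=O_P(1/m)$ and $\sum\alpha_ir_i=O_P(h)$. Condition on the $r_i$ and apply (F3) on the net, followed by (B3). For any given weights $\alpha_i'$ determined by the $r_i$, with $|\alpha'_i|\le C\alpha_i$, this yields
$$\Big\|\sum\alpha_i'z_iz_i^\top-\Big(\sum\alpha_i'\Big)\Sigma\Big\|=O_P\big(\sqrt{d/m}+h\big).$$
Thus $\|\sum\alpha_iz_iz_i^\top\|=O_P(1)$. Since $\int_u^\infty\ell''=\psi(u)$, we also get $H(0)=\Sigma+o_P(1)$. By (4), $\sup\|H(\delta)-H(0)\|=O_P(\xi_n)$. Hence $H(\delta)v_*=G+o_P(\varepsilon)$ uniformly.

*The remainder.* By Cauchy–Schwarz,
$$\sup|\mathcal R(\delta)|^2\le O_P(1)\sum\alpha_i\Delta_i^4e^{2|\Delta_i|}.\tag{5}$$
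Assumption (B2) and the net give $\mathbb P(|z|^2>C(d+s)\mid r)\le e^{-s}$. Take $s=2\log m+s_i$ and use a union bound. W.h.p.,
$$\max_i\alpha_i(1+|z_i|^2)\le C(d+\log m)/m\le C\varepsilon.$$
Let $G_{-i}$ be $G$ without its $i$-th summand, and put $\Delta_i'=\langle\Sigma^{-1}G_{-i},z_i\rangle$. On the preceding event, $|G-G_{-i}|\le C\varepsilon$ and $|\Delta_i-\Delta_i'|\le C\varepsilon$ for all $i$.

The vector $G_{-i}$ is independent of $(r_i,z_i)$. For fixed $\Lambda$, (B2) therefore gives
$$\mathbb E\sum\alpha_i(\varepsilon+|\Delta_i'|)^4e^{2|\Delta_i'|}\mathbf 1\{|G_{-i}|\le\Lambda\varepsilon\}\le C_\Lambda\varepsilon^4.$$
Since $\max_i|G_{-i}|=O_P(\varepsilon)$, the sum in (5) is $O_P(\varepsilon^4)$. The remainder is thus $O_P(\varepsilon^2)$. ∎

### A.2 Proof of Theorem 4.1

The rescaled ridge objective is
$$F(\delta,v)+\frac J{2w^2}\big((w+\delta/h)^2+|v|^2\big).$$
At zero, its $\delta$-derivative is $J/(1+u)-M^{-1}\sum\psi(wr_i)q_i$, which is $o_P(1)$ by (1). Its $v$-gradient is $-G=o_P(1)$. The objective is convex, and w.h.p. it is $c$-strongly convex on the unit ball. Its minimizer $(\hat\delta,\hat v)$ is therefore $o_P(1)$. In particular, $\hat\omega/w=1+\hat\delta/(1+u)\to1$.

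At the minimizer, $\nabla_vF=-(J/w^2)\hat v=o_P(\varepsilon)$. Lemmas A.4 and A.2 give the expansion of $\hat v$.

Finally, $N\asymp n\lambda(1+u)e^u$ and $\tau^3/\lambda=u^3/(p_0I_1(u))\asymp u^3e^u/(1+u)$. If $u\le1$, then $N\asymp n\lambda$ and $\tau^3\lesssim\lambda$. If $u>1$, then $u\asymp\log(2+\tau^3/\lambda)$ and $N\asymp n\tau^3/u\gtrsim n\lambda$. Both cases give the stated order. ∎

### A.3 Proof of Theorem 4.2

Put $c_1=p_0\pi^2/12$. Then $w^3=3c_1t$ and $F(\delta,v)=(2w/p_0)L((1+\delta)w,v)$. Denote the iterates by $\beta_j=(\omega_j,v_j)$ and their gradients by $g_j=(g_j^\omega,g_j^v)$. We verify the hypotheses of Lemma A.4 at $\beta_T$, working on events that hold w.h.p.

By (B2), $\mathbb E\exp(\sum_{i\in I}\langle e,z_i\rangle^2/K^2)\le2^{|I|}$. For deterministic $1\le n'\le n$, a union bound over subsets and the net gives
$$\max_{|I|=n'}\Big\|\sum_{i\in I}z_iz_i^\top\Big\|\le C\big(d+n'\log(en/n')\big).\tag{6}$$
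The case $n'=n$ and (B1) show that $\nabla^2L\preceq I/\eta_0$ everywhere, for a constant $\eta_0$. The descent lemma gives $L(\beta_{j+1})\le L(\beta_j)-\frac\eta2|g_j|^2$. Combining this with convexity and telescoping, as in Ji and Telgarsky (2018), gives for every $\beta^\circ$
$$2\eta j\,\big(L(\beta_j)-L(\beta^\circ)\big)+|\beta_j-\beta^\circ|^2\le|\beta^\circ|^2.\tag{7}$$

**Step 1: Localization.** Since $\int_0^\infty\ell=\pi^2/12$, Lemma A.1 gives $wL(sw,0)\to c_1/s$ and $w\nabla_vL(sw,0)\to0$ in probability, for fixed $s>0$. The loss decreases in $\omega$ and is convex in $v$. A finite grid in $s$ then yields
$$wL(sw,0)=c_1/s+o_P(1),\qquad wL(sw,v)\ge c_1/s-o_P(1),\tag{8}$$
uniformly for $s$ in a compact subset of $(0,\infty)$ and for bounded $v$.

Fix $\zeta\in(0,1/4)$ and let $j_0=\lceil\zeta T\rceil$. Apply (7) with $\beta^\circ=(\zeta^{1/3}w,0)$ and with $\beta^\circ=(w,0)$. The first choice gives $|\beta_{3j_0}|\le4\zeta^{1/3}w$. The second places all iterates with $j_0\le j\le T$ in the convex set
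$$\mathcal S=\{|\omega|\le3w,\ L\le C_\zeta/w\}.$$
On $\mathcal S$, apply (3) with $e$ along $v$. Since $\ell(s)\ge-s$, we get $wL\ge c(c_0|v|-6)$. Hence $|v|\le R$ on $\mathcal S$, for some $R=R(\zeta)$. Monotonicity and (8) then show that $\omega\ge cw$ on $\mathcal S$.

**Step 2: The Hessian.** Write $H=\nabla^2L$. On $\mathcal S$, Lemma A.3 gives $H_{vv}\succeq(c/w)I$. Because $\ell''\le\min(1,\ell)$, the Hessian weights lie in $[0,1]$ and sum to $O(n/w)$. So (6) gives $\|H_{vv}\|=o(1)$, uniformly on $\mathcal S$.

Each $\omega r_i$ equals the margin minus $\langle v,z_i\rangle$. Therefore
$$\omega^2H_{\omega\omega}\le2\sup_ss^2\ell''(s)+2v^\top H_{vv}v\le C.$$
Since $H\succeq0$, it follows that $|H_{v\omega}|\le(H_{\omega\omega}\|H_{vv}\|)^{1/2}=o(1/w)$.

**Step 3: The $v$-gradient.** We have $g_{j+1}=(I-\eta\bar H_j)g_j$, where $\bar H_j$ is the average Hessian on the segment $[\beta_j,\beta_{j+1}]$. Thus $|g_j|$ is nonincreasing. For $j\ge2j_0$, the descent lemma gives
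$$|g_j|^2\le\frac{2L(\beta_{j_0})}{\eta j_0}\le Cw^{-4}.$$
For $2j_0\le j<T$, the segment lies in $\mathcal S$, so Step 2 gives
$$|g^v_{j+1}|\le(1-c\eta/w)|g_j^v|+\eta\cdot o(w^{-3}).$$
Since $\eta j_0/w\to\infty$, we obtain $|g_j^v|=o(w^{-2})$, uniformly for $3j_0\le j\le T$.

**Step 4: The scale.** For these $j$ and fixed $\vartheta\in(-1,1)$, convexity gives
$$L((1+\vartheta)\omega_j,0)\ge L(\beta_j)+\vartheta\omega_jg_j^\omega-\langle g_j^v,v_j\rangle.$$
Multiply by $\omega_j$ and use (8) to get $c_1/(1+\vartheta)\ge c_1+\vartheta\omega_j^2g_j^\omega-o_P(1)$. Taking small $\vartheta$ of both signs shows that $-\omega_j^2g_j^\omega=c_1+o_P(1)$, uniformly in $j$. Hence $\omega_{j+1}^3-\omega_j^3=3c_1\eta(1+o_P(1))$, and
$$\omega_T^3=\omega_{3j_0}^3+(1-3\zeta+o_P(1))w^3.$$
Here $0\le\omega_{3j_0}^3\le64\zeta w^3$ and $\zeta$ is arbitrary, so $\omega_T/w\to1$ in probability.

At $\beta_T$, Step 3 gives $\nabla_vF=o_P(1/w)=o_P(\varepsilon)$. Lemmas A.4 and A.2 complete the proof. ∎

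### A.4 Proofs of Theorem 4.3 and Corollary 4.4

**The assumptions.** Write the mean of type $j\in\{E,O,H\}$ as $a_j\theta+\nu_j$. The three pairs $(a_j,\nu_j)$ are $(a,\nu)$, $(a,\nu+\mu_{\rm hard})$ and $(0,\mu_{\rm hard})$. Let $s=y\hat y$, and let $\varphi$ be the standard normal density. The joint density of $(j,s,r)$ is $\pi_j\varphi(sr-a_j)$. Thus
$$\mathbb P(j,s\mid r)=\frac{\rho_je^{sa_jr}}{2\sum_l\rho_l\cosh(a_lr)},\qquad z\mid(j,s,r)\sim\mathcal N(s\nu_j,I).\tag{9}$$
This gives (B1) and (B2). The weights in (9) have bounded first and second derivatives in $r$, so (B3) holds with
$$b=a(\rho\nu+\rho_O\mu_{\rm hard}),\qquad\Sigma=I+\sum_j\rho_j\nu_j\nu_j^\top.$$
The equation $\Sigma(\gamma'\nu+\gamma\mu_{\rm hard})=b$ holds when
$$(1+\rho A)\gamma'+\rho_OB\gamma=a\rho,\qquad\rho_OA\gamma'+(1+\rho'B)\gamma=a\rho_O.$$
The solution is $\gamma=a\rho_O/D$ and $\gamma'=a(\rho+\rho\rho'B-\rho_O^2B)/D>0$. The same inversion gives $\mu_{\rm hard}^\top\Sigma^{-1}\mu_{\rm hard}=\kappa B$.

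**Parts (a) and (b).** Let $V$ be the hard block of $\Sigma^{-1}(\sqrt Nb+W)$. Its coordinate along $\mu_{\rm hard}$ is $\sqrt{kB}+Y_n$, where $Y_n$ converges in law to $\mathcal N(0,\kappa)$.

Let $U$ be the orthogonal complement of $\mu_{\rm hard}$ in the hard block. The projections of the $z_i$ onto $U$ are standard Gaussian and independent of the remaining data. The $U$-component of $V$ is therefore a standard Gaussian vector, independent of $Y_n$, multiplied by
$$\frac{(\sum\psi(wr_i)^2)^{1/2}}{M\sigma}=1+o_P(1).$$
Couple $Y_n$ to an exact Gaussian with error $o_P(1)$. Up to an error of norm $o_P(\sqrt{N+d})$, the vector $\beta_{\rm hard}/\sigma$ then has coordinate $Z$ along $\mu_{\rm hard}$ and squared norm $X$ in $U$.

Since $\gamma>0$ and $d=O(d_{\rm hard})$, the ratio $(Z^2+X)/(N+d)$ is bounded away from zero in probability. The error therefore changes the normalized vector by $o_P(1)$, which proves the distributional claim. The ratio $Z/\sqrt{Z^2+X}$ tends to one in probability exactly when $k/d_{\rm hard}\to\infty$, which finishes (a). Part (b) follows from $X/d_{\rm hard}\to1$ and $Z=\sqrt{kB}+O_P(1)$.

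**Part (c).** The student's gain over the teacher is
$$\sum_j\pi_j\Big[\Phi\Big(\frac{\omega a_j+\langle v,\nu_j\rangle}{\sqrt{\omega^2+|v|^2}}\Big)-\Phi(a_j)\Big]=\frac{p_0}{2\omega}\langle v,\bar\nu\rangle+O\Big(\frac{|v|^2}{\omega^2}\Big).$$
Its sign is that of
$$\sqrt N\,\bar\nu^\top\Sigma^{-1}b+\langle\Sigma^{-1}\bar\nu,W\rangle+o_P(\sqrt{N+1}).$$
Here $\bar\nu^\top\Sigma^{-1}b=\rho\gamma'A+\rho'\gamma B>0$. The claim follows from asymptotic normality along each subsequence on which $N$ converges in $[0,\infty]$. ∎

**Corollary 4.4.** We have $w=O(n^{1/3})$, so Theorem 4.1 applies. With $s=n\tau^3$, it gives $N\asymp1+s/\log(2+s)$. Hence $N/d\to\infty$ exactly when $s/(d\log(2+d))\to\infty$. The expected number of discarded points is $(1+o(1))np_0\tau$. Apply Theorem 4.3(a). ∎

### A.5 Proof of Theorem 4.5

We show that the student is essentially a function of a thin band of data, and that this band is nearly symmetric under $z\mapsto-z$.

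Put $\xi=\lambda^{1/3}+d/n$ and redefine $h=\xi\log^3n$. It suffices to prove the bound $C(\sqrt{nh^3}+1/n)$. We may assume that $n$ is large and $nh^3\le1$. Steps 1–3 discard events of total probability $O(1/n)$. In particular, we assume $\max_i|x_i|\le n$.

Call a point *near* if $r_i\le h$ and *far* otherwise. The number of near points is of order $nh$. Let $\tilde\beta=(\omega,v)$ be the student obtained by deleting the far terms from the objective, or the far constraints if $\lambda=0$.

**Step 1: Far points have large margins.** If $\lambda=0$, no near point has margin below one. If $\lambda>0$, compare $\tilde\beta$ with $(\lambda^{-1/3},0)$. By Chernoff's bound, its summed loss on near points is at most
$$\sum_i\ell(\lambda^{-1/3}r_i)+\tfrac12n\lambda^{1/3}\le Cn\xi\log n.$$
In either case, at most $Cn\xi\log n$ near points have margin below one. For a fresh point, (2) and (F2) now give
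$$c_0\,\mathbb P(\omega r<1+c_0|v|\mid r\le h)\le\mathbb P(\omega r+\langle v,z\rangle<1\mid r\le h)\le\frac C{\log^2n}.$$
Since $p$ is comparable to $p_0$ on $[0,h]$, this forces
$$\omega h\ge c(1+|v|)\log^2n.\tag{10}$$
Given which points are near, the far points are independent of $\tilde\beta$. By (B2), (10) and a union bound, all of them have margin at least $\omega h/2\ge1$. If $\lambda=0$, then $\hat\beta=\tilde\beta$, and we go to Step 4.

**Step 2: Far points barely move the ridge student.** The function $Q=nL+\frac{n\lambda}2|\beta|^2$ is $n\lambda$-strongly convex, and $|\nabla Q(\tilde\beta)|\le n^2e^{-\omega h/2}$. By (2) and (F2), some point has $h/8\le r_i\le h/4$ and $\langle v,z_i\rangle\le0$. Stationarity of $\tilde\beta$ in $\omega$ gives
$$n\lambda\omega=\sum_{\rm near}\psi(\omega r_i+\langle v,z_i\rangle)\,r_i\ge\frac h{16}e^{-\omega h/4}.$$
Using (10) and $h\ge1/n$, we obtain
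$$|\hat\beta-\tilde\beta|\le16n^2(\omega/h)e^{-\omega h/4}\le n^{-6}.$$

**Step 3: The hard block is not too small.** Choose a unit vector $e\in U$, with $U$ as in Appendix A.4. Let $\beta^\circ$ minimize $Q$ on $e^\perp$. Let $\psi_i$ be the value of $\psi$ at its $i$-th margin, and put $S=\sum\psi_i$. Then $\nabla Q(\beta^\circ)=-Ye$, where $Y=\sum\psi_i\langle e,z_i\rangle$. Given the $\psi_i$, the variable $Y$ is centered Gaussian with variance at least $S^2/n$. We may therefore assume $|Y|\ge Sn^{-3/2}$.

We also have $n\lambda\le n^2S$. If $|\beta^\circ|\ge1/n$, this follows from the stationarity bound $n\lambda|\beta^\circ|\le nS$. Otherwise all margins are at most one, so $S\ge n/4$, while $n\lambda\le1$.

Consequently, for $|\vartheta|\le1/n$, the second derivative of $\vartheta\mapsto Q(\beta^\circ+\vartheta e)$ is at most $4n^2S$. Taking $\vartheta=\operatorname{sign}(Y)n^{-4}$ gives
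$$Q(\hat\beta)\le Q(\beta^\circ)-\tfrac12|Y|n^{-4}.$$
Convexity gives $Q(\hat\beta)\ge Q(\beta^\circ)-|Y|\,|\langle\hat\beta,e\rangle|$. Thus $|\hat\beta_{\rm hard}|\ge n^{-4}/2$. By Step 2, the normalized hard blocks of $\hat\beta$ and $\tilde\beta$ differ by $O(n^{-2})$.

**Step 4: Symmetry.** For every $\lambda$ under consideration, we have shown that
$$\mathbb E\operatorname{Acc}(\hat\beta)=\mathbb E\operatorname{Acc}(\tilde\beta)+O(1/n).$$
Replacing every near $z_i$ by $-z_i$ changes $\operatorname{Acc}(\tilde\beta)$ to $1-\operatorname{Acc}(\tilde\beta)$. In (9), this replacement amounts to flipping $s$. By data processing, the Kullback–Leibler divergence between the laws of $z$ and $-z$ given $r$ is at most
$$\mathbb E[2sa_jr\mid r]\le2a^2r^2.$$
The divergence between the original and flipped near samples is therefore at most $2a^2h^2\,n\,\mathbb P(r\le h)\le Cnh^3$. Pinsker's inequality gives $|\mathbb E\operatorname{Acc}(\tilde\beta)-\frac12|\le C\sqrt{nh^3}$, which proves the bound.

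For the final assertion, pass to a subsequence on which $\lambda(n/d)^3$ either tends to infinity or stays bounded. In the first case, Theorem 4.3 applies. In the second, the bound just proved tends to zero. Also $k\to0$ in that case, so $\mathbb E\operatorname{Acc}_k\to1/2$. ∎
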